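# Secure Multiple Linear Regression by Repeated Squaring: A Short Proof in the Semi-Honest Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Fienberg, and Nardi showed that parties holding parts of a database can compute its linear or ridge regression coefficients while disclosing only the result. We give a short, self-contained proof. As in their work, the data are fixed-point numbers, the parties are semi-honest, and Paillier encryption is assumed semantically secure. The proof covers any number of parties, any division of the data, any proper coalition, and any prescribed accuracy. The protocol repeats one operation, which publishes a quadratic polynomial plus uniform noise. Every statistical step of the security proof follows from one fact: a small shift barely changes a uniform distribution. No subprotocol for truncation, division, or change of modulus is needed, and neither is rational reconstruction.

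*Key words:* Distributed databases; Paillier encryption; ridge regression; simulation; statistical masking.

## 1. Introduction

Organizations that cannot pool their records may still want the regression that the pooled records would give. One solution is to disclose the joint matrix $X^TX$ and the vector $X^Ty$ (Karr et al. 2009). The main result of Hall, Fienberg, and Nardi (2011) is that this disclosure can be avoided. Using Paillier encryption and no trusted party, $K\ge2$ semi-honest parties can obtain the coefficients to fixed precision and learn nothing more.

Their construction has several layers. One subprotocol turns an encrypted product into shares with a smaller modulus, and a second corrects the wraparound caused by rescaling those shares. A scalar Newton iteration then supplies the starting point for a matrix Newton iteration. For more than two parties, shares must also be moved between Paillier moduli, and a further distributional estimate is needed.

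Nikolaenko et al. (2013) solve the linear system with a garbled circuit instead. The simplest route known to us is that of Joye (2017) and Giacomelli et al. (2018), who work with two noncolluding servers; see also Akavia et al. (2019). In the manner of Bar-Ilan and Beaver (1989), they multiply the system by a random invertible matrix modulo a large integer and solve it openly. Beyond a protocol for products, this route has to show that the random matrix hides the system and that the system is invertible modulo the integer. It also needs determinant bounds and rational reconstruction to recover the answer. Blom et al. (2019) avoid the reconstruction step in a finite-field protocol that assumes an honest majority.

The modular route delivers exact fractions, which can disclose $X^TX$ itself (Appendix A). Rounding a fraction after it has been opened is too late. To release only a fixed-precision answer, as Hall et al. do, it needs a further tool, such as the secure division of Dahl et al. (2012).

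Our proof also starts with a protocol for products, but then needs only one matrix identity and a one-line error recursion. The coefficients appear in a high power of a single matrix, so the parties square that matrix repeatedly. They publish each square under wide additive noise, and each party rounds its own noise. The last stage is the same operation with narrow noise. Outside the encryption scheme there is no modular arithmetic, and two parties are treated exactly as many.

The ingredients are known. Masked products under homomorphic encryption are standard (Goethals et al. 2004; Ishai et al. 2009), and cancelling pairwise masks go back to Chaum (1988). Our rounding is closest to that of Algesheimer et al. (2002), who truncate integer shares locally inside a Newton iteration, and of Catrina and Saxena (2010), who truncate by opening a masked value. Guo et al. (2020) use real-valued masks in regression, accepting some leakage. Hiding numerical error with noise is due to Feigenbaum et al. (2006), and the squaring is a form of the iteration of Schulz (1933). Our contribution is the arrangement, in which one operation and one lemma serve for multiplication, rescaling, and release of the output.

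Section 2 states the theorem, and Sections 3 and 4 prove it. Section 5 counts the cost, and Section 6 treats goodness of fit.

## 2. Setting

There are $K\ge2$ parties, joined by private channels. Party $i$ holds $X_i\in\mathbb R^{n\times p}$ and $y_i\in\mathbb R^n$, and the combined data are $X=\sum_iX_i$ and $y=\sum_iy_i$. Any partition of a database has this form, since a party can write zero in the cells it does not own. The ridge parameter $\lambda\ge0$ is public. It and all the entries are multiples of $2^{-L}$ of absolute value at most $2^L$. Put

$$A=X^TX+\lambda I,\qquad b=X^Ty,\qquad \hat\beta=A^{-1}b. \tag{1}$$

If $A$ is singular, let $\hat\beta$ be the least squares solution of smallest norm. In either case $A\hat\beta=b$, and $\hat\beta$ lies in the range of $A$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. We choose units so that, for a public $\delta\in(0,1]$,

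$$\text{the nonzero eigenvalues of }A\text{ lie in }[\delta,1],\qquad \|\hat\beta\|\le1. \tag{2}$$

This loses no generality. First divide $X$ by a public power of two, and $\lambda$ by its square, to ensure $\|A\|\le1$, and adjust $L$ accordingly. The nonzero eigenvalues of the integer matrix $4^LA$ are then at most $4^L$. Their product is a positive integer, being a coefficient of the characteristic polynomial up to sign. So $\delta=4^{-Lp}$ is always valid, although a better public bound saves time. Next divide $y$ by a public power of two to ensure $\|y\|\le\delta$, which gives $\|\hat\beta\|\le1$, and adjust $L$ again. These changes multiply $\hat\beta$ by a known factor.

Let $\varepsilon\in(0,1)$ be the desired accuracy and $k$ the security parameter. The quantities $K,n,p,L,\log(1/\delta),\log(1/\varepsilon)$ are bounded by a polynomial in $k$.

The parties are *semi-honest*: all follow the protocol, but a fixed coalition $J$ of at most $K-1$ of them pools what it sees. The remaining parties are called honest. The *view* of $J$ consists of its inputs, its random coins, and the messages it receives. The view can be *simulated* from given information if a polynomial-time algorithm, using that information and the public parameters, produces something computationally indistinguishable from it (Goldreich 2004). Distinguishers are polynomial-size circuits and may know all the inputs.

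The scheme of Paillier (1999) encrypts $m$ as $E(m)=(1+N)^mv^N\bmod N^2$, with $v$ uniform in $\mathbb Z_N^*$. The private key recovers $m$ modulo $N$, and hence recovers any integer with $|m|<N/2$. Multiplying ciphertexts adds their plaintexts, so anyone can evaluate an integer linear form on encrypted values. Because $v$ is uniform in a group, any encryption of $m$ times a fresh encryption of $r$ is distributed exactly as a fresh encryption of $m+r$.

Our only cryptographic assumption is that this scheme is *semantically secure*: without the private keys, encryptions of polynomially many given values are indistinguishable from encryptions of zeros.

Hall et al. present their result as a construction. We state it as follows.

**Theorem.** *Suppose that Paillier encryption is semantically secure. In the setting above, the protocol of Figure 2 runs in polynomial time and gives every party the same vector $\tilde\beta$. Moreover:*

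*(a) In every run, each coordinate of $\tilde\beta-\hat\beta$ has absolute value at most $\varepsilon$.*

*(b) The view of any semi-honest coalition of at most $K-1$ parties can be simulated from its inputs, its coins, and $\tilde\beta$.*

*(c) That view, together with $\tilde\beta$, can also be simulated from the coalition's inputs and $\hat\beta$ alone.*

Part (b) is the security requirement of Hall et al. Part (c) adds that the numerical error in the output carries no further information about the data.

## 3. A K-Party Protocol for Quadratic Polynomials

A *mask* of radius $\rho$ on the grid $g\mathbb Z$ is a uniform random element of $g\mathbb Z\cap[-\rho,\rho)$. Both $g$ and $\rho\ge g$ will be powers of two, so masks can be sampled exactly.

**Lemma 1.** *Let $U_1,\dots,U_m$ be independent masks on $g\mathbb Z$ with radii $\rho_1,\dots,\rho_m$. Let $\Delta_j\in g\mathbb Z$ be a function of $U_1,\dots,U_{j-1}$ with $|\Delta_j|\le2^{-k}\rho_j$. Then the variation distance between $U$ and $U+\Delta$ is at most $m2^{-k}$.*

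*Proof.* The vector $U$ is uniform on a box of grid points, and it can be recovered from $U+\Delta$ one coordinate at a time. So $U+\Delta$ is uniform on a set of the same size, and the distance equals the probability that it leaves the box. Given the earlier coordinates, coordinate $j$ leaves with probability $|\Delta_j|/(2\rho_j)\le2^{-k}$. ∎

Now let Party $i$ hold a publicly bounded integer vector $x_i$, and let $f(x_1,\dots,x_K)$ be a public integer polynomial of degree at most two. All sizes and bit lengths are polynomial in $k$. The constant term can be added at the end, so we drop it and write

$$f(x)=\sum_i f_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j),$$

where $f_i(0)=0$ and $f_{ij}$ is bilinear. Let $B\ge1$ be a public power of two that bounds $\sum|f_i|+\sum|f_{ij}|$ on all permitted inputs.

> - **Input.** Party $i$ holds $x_i$.
> - **Step 1.** Each Party $i$ generates a Paillier key with modulus $N_i>2^{k+2}B$. It sends the public key and the encrypted entries of $x_i$ to every Party $j>i$.
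> - **Step 2.** For each $i<j$, Party $j$ draws an integer mask $r_{ij}$ of radius $2^kB$. Under Party $i$'s key, it computes an encryption of $f_{ij}(x_i,x_j)$, multiplies it by a fresh encryption of $r_{ij}$, and returns the result. Party $i$ decrypts $s_{ij}=f_{ij}+r_{ij}$.
> - **Step 3.** Each Party $i$ announces $a_i=f_i+\sum_{j>i}s_{ij}-\sum_{j<i}r_{ji}$.
> - **Output.** Everyone computes $\sum_i a_i$.
>
> *Fig. 1. Publishing a quadratic polynomial. For a vector of polynomials, Steps 2 and 3 are run for each coordinate with independent masks.*

**Lemma 2.** *This protocol always outputs $f(x)$. If Paillier encryption is semantically secure, the view of $J$ can be simulated from its inputs, its coins, and $f(x)$.*

*Proof.* Decryption is exact because $|s_{ij}|\le(2^k+1)B<N_i/2$. The masks cancel in $\sum_ia_i$, which leaves $f(x)$.

For security, fix an honest party $h$. The simulator runs the protocol with the inputs and coins of $J$, giving every honest party the input zero. It then overwrites $a_h$ with $f(x)-\sum_{i\ne h}a_i$. This is also the value of $a_h$ in a real run, so we need only compare the other messages that honest parties send to $J$. These are:

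- the public keys and ciphertexts of Step 1;
- fresh encryptions of $s_{ij}$ for $i<j$, $i\in J$, $j\notin J$;
- the announcements $a_i$ of the honest parties $i\ne h$.

The numbers $s_{ij}$ and $a_i$ can be computed from the inputs and masks without any private key. By semantic security, we may therefore replace the honest ciphertexts of Step 1 in the real view by encryptions of zero, while keeping those numbers.

We now absorb the honest inputs into shifted masks $r'$, starting from $r'=r$. For $i<j$ with $i\in J$ and $j\notin J$, put $r'_{ij}=r_{ij}+f_{ij}$. Then $s_{ij}=r'_{ij}$ for these pairs, and each honest announcement is

$$a_i=\gamma_i+\sum_{j>i}r'_{ij}-\sum_{j<i}r'_{ji},\qquad \gamma_i=f_i+\sum_{j>i}f_{ij}+\sum_{j<i,\ j\in J}f_{ji}.$$

For each honest $i\ne h$, absorb $\gamma_i$ by adding it to $r'_{ih}$ if $i<h$, or subtracting it from $r'_{hi}$ if $i>h$. Among the messages being compared, that mask occurs only in $a_i$.

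The view is now exactly what the simulator produces with masks $r'$ in place of $r$. Only masks drawn by honest parties were shifted, each by an amount that depends only on $x$ and is at most $B$ in absolute value. Lemma 1, applied to the masks of all coordinates of $f$ together, completes the proof. ∎

## 4. A K-Party Protocol for Linear and Ridge Regression

Let $\omega$ be the largest power of two not exceeding $\varepsilon/(2K)$, and put $\eta=2^{-k}\omega/3$. We will compute $\hat\beta$ to within $2\eta$ and hide the error under masks of radius $\omega$.

### 4.1. Inversion by Squaring

Since $b=A\hat\beta$, induction on $m$ shows that

$$T=\begin{pmatrix}I-A&b\\0&1\end{pmatrix}\quad\text{satisfies}\quad T^m=\begin{pmatrix}(I-A)^m&\hat\beta-(I-A)^m\hat\beta\\0&1\end{pmatrix}. \tag{3}$$

Put $\tau=\lceil\log_2(\delta^{-1}\ln(1/\eta))\rceil$ and $t=\tau+2$, and define $t$ maps:

- $\varphi_1$ takes the data $(X,y)$ to $T$;
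- each of $\varphi_2,\dots,\varphi_{t-1}$ squares its argument;
- $\varphi_t$ selects the first $p$ entries of the last column.

Each map has degree at most two and coefficients in $2^{-L}\mathbb Z$. Let $W_0=(X,y)$ and $W_s=\varphi_s(W_{s-1})$.

**Lemma 3.** *Under (2), the following hold with $d=p+1$ and $\Lambda=5$.*

*(i) Each of $W_1,\dots,W_t$ has at most $d$ rows and columns, and norm at most $\Lambda$.*

*(ii) If $1\le s<t$ and $\|V-W_s\|\le1$, then $\|\varphi_{s+1}(V)-W_{s+1}\|\le\Lambda\|V-W_s\|$.*

*(iii) $\|W_t-\hat\beta\|\le\eta$.*

*Proof.* The eigenvalues of the symmetric matrix $I-A$ lie in $[0,1]$. So the block diagonal part and the upper right block of $T^m$ each have norm at most 1. Thus $\|T^m\|\le2$, which gives (i).

For (ii), $\|V^2-W_s^2\|\le(\|V\|+\|W_s\|)\|V-W_s\|\le5\|V-W_s\|$, and selecting a block does not increase the norm.

For (iii), take $m=2^\tau$. Since $\hat\beta$ lies in the range of $A$, we have $\|(I-A)^m\hat\beta\|\le e^{-\delta m}\le\eta$. ∎

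### 4.2. The Complete Protocol

Let $M$ be the least power of two with $M\ge2^L$ and $M\ge dK\Lambda^t/\eta$. Write $[\,\cdot\,]$ for entrywise rounding to a nearest multiple of $1/M$, with a fixed rule for ties. For $s<t$, let $\rho_s$ be the least power of two that is at least $2^k(\Lambda+1)$, and let $\rho_t=\omega$.

> - **Input.** Party $i$ holds $(X_i,y_i)$. Define $V_0=\sum_i(X_i,y_i)$.
> - **Stage $s=1,\dots,t$.** Each Party $i$ draws a matrix $R_{s,i}$, shaped like $W_s$, of independent masks of radius $\rho_s$ on the grid $M^{-3}\mathbb Z$. Using Figure 1 with fresh keys and coins, the parties publish
> $$C_s=\varphi_s(V_{s-1})+\sum_iR_{s,i}.$$
> Define $V_s=[C_s]-\sum_i[R_{s,i}]$.
> - **Output.** $\tilde\beta=C_t$.
>
> *Fig. 2. The regression protocol.*

No party computes $V_s$. It stands for a public matrix minus $K$ privately held ones, all with entries in $M^{-1}\mathbb Z$. Hence $M^3C_s$ is a public integer polynomial of degree at most two in privately held, bounded integers. These are the entries of $M^3R_{s,i}$ and of $M[R_{s-1,i}]$, with $M(X_i,y_i)$ in place of the latter when $s=1$. So Figure 1 applies. Since $t$ and $\log M$ are polynomial in $k$, so is the running time.

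*Proof of the Theorem.* We begin with correctness. The matrix $V_s$ differs from $\varphi_s(V_{s-1})$ by $K+1$ roundings, and hence by at most $u=dK/M$ in norm. By (ii), the errors $e_s=\|V_s-W_s\|$ satisfy $e_1\le u$, and $e_{s+1}\le\Lambda e_s+u$ as long as $e_s\le1$. Since $\Lambda\ge2$, induction gives $e_s\le(\Lambda^s-1)u\le\eta<1$ for all $s\le t$. Using (ii) once more, and noting that $\varphi_1(V_0)=W_1$, we find that in every run

$$\|\varphi_s(V_{s-1})-W_s\|\le\Lambda^su\le\eta\qquad(1\le s\le t). \tag{4}$$

By (4) and (iii), each coordinate of $\tilde\beta-\hat\beta$ is at most $2\eta+K\omega\le\varepsilon$ in absolute value. This proves (a).

We turn to security. Once the data and all the masks $R_{s,i}$ are fixed, the $t$ calls to Figure 1 have fixed polynomials and inputs, and independent coins. Lemma 2 lets us replace the views of these calls by simulations, one at a time. It therefore suffices to simulate $C_1,\dots,C_t$ jointly with the masks of $J$. We compare these values with

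$$C_s^*=\sum_iR_{s,i}\quad(s<t),\qquad C_t^*=[\hat\beta]+\sum_iR_{t,i}. \tag{5}$$

Fix an honest party $h$, and condition on the masks of all the other parties. The difference $\Delta_s=C_s-C_s^*$ lies on the grid $M^{-3}\mathbb Z$ and depends only on the masks that $h$ drew before stage $s$. Its entries are at most $2^{-k}\rho_s$ in absolute value:

- For $s<t$, it equals $\varphi_s(V_{s-1})$, whose entries are at most $\Lambda+1$ by (4) and (i).
- For $s=t$, it equals $\varphi_t(V_{t-1})-[\hat\beta]$, whose entries are at most $2\eta+1/M\le3\eta=2^{-k}\omega$ by (4) and (iii).

Now $C$ is obtained from $C^*$ by replacing each $R_{s,h}$ with $R_{s,h}+\Delta_s$. By Lemma 1, $C$ and $C^*$ are within variation distance $td^2\,2^{-k}$, jointly with the coins of $J$. This distance is negligible.

For (c), the simulator draws all the masks and the coins of $J$, and evaluates (5).

For (b), it reads the masks of $J$ from the given coins, draws the honest masks for $s<t$, and uses $(C_1^*,\dots,C_{t-1}^*,\tilde\beta)$. If it were given $C_t^*$ in place of $\tilde\beta$, this would have exactly the distribution (5), because $C_t^*$ involves no earlier masks. We have just shown that $\tilde\beta=C_t$ and $C_t^*$ are at negligible distance, jointly with the coins of $J$. ∎

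## 5. Scalability

Each stage takes three rounds, and the number of stages is

$$t=O\big(\log(1/\delta)+\log(k+\log(K/\varepsilon))\big).$$

The first stage uses $O(K^2np^2)$ ciphertext operations, and it is the only stage whose operation count depends on $n$. Each squaring sends $O(K^2p^2)$ ciphertexts and integers and uses $O(K^2p^3)$ ciphertext operations. Its cross terms are products of an encrypted matrix and a plain one, so Strassen's method can be used here as in Hall et al. We can take $B=O(M^3K^2(n4^L+p4^k))$, so keys of length

$$O\big(k+L+\log(npK/(\delta\varepsilon))\big)$$

suffice. For given $L$ and $\delta$ this is logarithmic in $p$. With the worst-case $\delta$ of Section 2 it is linear in $p$.

The Newton iteration in Section 4.1 of Hall et al. also squares its residual at each step, so it converges at the same rate as (3). It uses two matrix products per step, where Figure 2 uses one. Their Section 6 quotes $O(p^2\log p)$ multiplications for inversion. That figure omits the conditioning and the cost of a matrix product discussed in their Section 4.1, and we do not claim it.

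## 6. Model Checking and Inference

Section 4.2 used only quadratic maps with dyadic coefficients that satisfy (i)–(iii) for some $\Lambda\ge2$. It applies unchanged to any other target, provided that $t$, $d$, $\log\Lambda$, and the lengths of the coefficients are polynomial in $k$.

In particular, take a program of polynomially many additions, subtractions, and multiplications, with dyadic constants of polynomial length. Suppose that all its values are bounded in absolute value by a public $H\ge1$ with $\log H$ polynomial. Let $W_s$ be the vector of its $d$ registers. The first map loads the data, each later map executes one instruction, and the last selects the outputs. Then $\|W_s\|\le dH$, and an instruction enlarges an error of norm at most 1 by a factor of at most $2H+2$. So (i) and (ii) hold with $\Lambda=4dH$.

**Corollary.** *Under the hypotheses of the Theorem, suppose also that $A$ is invertible, $n>p+1$, and $y$ is not constant. Put $e=y-X\hat\beta$ and $S=n\,y^Ty-(\mathbf 1^Ty)^2$. Then there is a polynomial-time protocol satisfying (a)–(c) with $\hat\beta$ replaced by any chosen list of entries of*

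$$\hat\beta,\qquad R^2=1-\frac{n\,e^Te}{S},\qquad \hat\sigma^2=\frac{e^Te}{n-p-1},\qquad \hat\sigma^2A^{-1}.$$

*Proof.* These are polynomials of bounded degree in the data and the inverses of $A$, $S$, and $n-p-1$. We have $S\ge4^{-L}$, since $S$ is a positive multiple of $4^{-L}$. After public scaling by a power of two, each quantity to be inverted is therefore a symmetric matrix $G$, possibly $1\times1$, with eigenvalues in $[\mu,1]$. Here $\mu$ is public and $\log(1/\mu)$ is polynomial.

As in (3), the upper right block of $\begin{pmatrix}I-G&I\\0&I\end{pmatrix}^m$ is $G^{-1}-(I-G)^mG^{-1}$. It has norm at most $1/\mu$ and is within $e^{-\mu m}/\mu$ of $G^{-1}$. All arguments of our polynomials are thus bounded by $2^{\mathrm{poly}(k)}$, so the polynomials enlarge errors by at most such a factor. Polynomially many squarings therefore give a program of the kind above that satisfies (iii) for the chosen list. ∎

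For $\lambda=0$, standard errors are obtained locally as square roots of the released diagonal of $\hat\sigma^2A^{-1}$, with any negative value replaced by zero. The Corollary does not cover discontinuous summaries, such as the ranges for $p$-values that Hall et al. suggest as an extension.

## 7. Discussion

Three choices keep the proof short. Masks are added as ordinary numbers, so they can be rounded without any wraparound to correct. Each stage draws new masks sized to the hidden value, so the numbers do not grow from stage to stage. Finally, the output is treated like every other published value, so its security needs no separate lemma.

The price, compared with the two-server modular protocols, is a number of rounds that grows with $\log(1/\delta)$, as it does for Hall et al. We have not implemented the protocol. As in their work, the guarantee concerns semi-honest parties and does not limit what can be inferred from the coefficients themselves.

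## Appendix A. Exact and Approximate Release

An exact fraction can say much more than its leading digits. With one covariate, integer data, and $\lambda=0$, the estimate is $X^Ty/X^TX$. Its reduced form discloses both numbers whenever they are coprime. By contrast, the simulator for part (c) needs only the vector $[\hat\beta]+R_{t,h}$, a copy of the estimate under independent noise of radius greater than $\varepsilon/(4K)$.

Parties who do want the exact answer can obtain it from the Theorem when $A$ is invertible. By Cramer's rule, each coordinate of $\hat\beta$ is a fraction with denominator at most $\det(4^LA)\le D=4^{Lp}$. Distinct fractions of this kind differ by at least $D^{-2}$. With $\varepsilon<D^{-2}/2$, each coordinate is therefore the nearest such fraction to the output, and continued fractions find it locally. Part (c) then gives security for the exact function (1).
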